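\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\law}{law}

\title{Decentralized Bayesian Learning with Exact Averaging of Local Monte Carlo Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many decentralized samplers, each agent takes a Monte Carlo step on its own data and the network then averages the parameters. We ask whether independent local steps can be chosen so that their average preserves the posterior exactly. For three or more agents and translation-equivariant rules, we determine all such choices, under a mild condition on the class of potentials. A local Metropolis test that rejects with positive probability never works. Nevertheless, a class of uniformly Lipschitz potentials admits exact averaging if and only if it is uniformly analytic. For these classes we give an explicit, nonreversible local step. Under a Poincar\'e inequality, with no convexity and no similarity between the agents' data, it reaches total variation error $\delta$ after $O((1+\kappa d)\log(1/\delta))$ averaging steps from a warm start, where $\kappa$ is a condition number. If only finitely many derivatives are controlled, every averaging scheme needs a number of steps polynomial in $1/\delta$, whatever its local computation.
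\end{abstract}

\section{Introduction}

Bayesian learning describes the uncertainty in a parameter by a posterior distribution, which usually has to be explored by Markov chain Monte Carlo. When the data are divided among $m$ agents, the posterior is a product,
\begin{equation}\label{eq:post}
\pi(x)\propto e^{-U(x)},\qquad U=U_1+\dots+U_m,\qquad x\in\R^d .
\end{equation}
The potential $U_i$ is known only to agent $i$ and contains its negative log-likelihood and a share of the prior. On a single machine, a Metropolis test removes the bias of a Langevin or Hamiltonian step of constant size. On a network the step is followed by a second operation, the averaging of the agents' parameters.

Kungurtsev, Cobb, Javidi and Jalaian~\cite{kcjj} combined the two operations. Each of their agents accepts or rejects a move using a Taylor expansion at its current point, optionally with tracked derivatives, and the results are averaged. They compare the iterates with an average of Metropolis-adjusted steps, by a bound that grows exponentially in time, and they leave the ergodicity of their chain open. Their construction raises a prior question: \emph{can exactness survive averaging?} That is, can each agent move independently, using only its own potential, so that the average of the new positions preserves~\eqref{eq:post}?

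The existing analyses of local steps followed by averaging bound a nonzero error. This is so for decentralized Langevin methods, with or without tracking~\cite{gghz,diging}, and for federated averaging of Langevin or Hamiltonian steps~\cite{deng,plassier,liang}. Their communication bounds are polynomial in the inverse accuracy, and the lower bounds in~\cite{plassier,liang} concern particular algorithms. Control variates reduce the communication~\cite{plassier,liang2}. Averaging is known to be exact in Gaussian situations. Consensus Monte Carlo~\cite{scott} is exact for Gaussian factors, and the split Gibbs sampler~\cite{rendell,vono} is exact once each factor has been convolved with a Gaussian. Other exact methods replace the average by a joint rejection step~\cite{fusion} or by the first of several event times~\cite{bd}. Agents who exchange potential values or gradients can also emulate a centralized high-accuracy sampler such as that of~\cite{ccdr}. Our subject is what the averaging of parameters can do by itself.

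In this paper we answer the question. Local Metropolis tests do not survive averaging, and reversible local steps do so only for mixtures of Gaussians. Exact averaging is nonetheless possible for all analytic potentials with suitably bounded derivatives, convex or not, and analyticity is necessary. To our knowledge this gives the first averaging sampler with zero bias and logarithmic dependence on the accuracy outside the Gaussian situations above. It also gives the first lower bound that holds for every choice of local step in this model.

There are three technical ingredients. First, we look for a random displacement whose log-characteristic function is the potential evaluated at a complex point. Second, we realize it by thinning a Poisson number of proposals with a Taylor test of random order. Exponential flights and tests affine in the gradient are familiar from the Zig-Zag process~\cite{zigzag}, and the skewing of symmetric jumps from the unadjusted Barker scheme~\cite{barker}, which is biased. Here the higher-order terms allow all agents to jump simultaneously from one point with no error. Third, we show that the complex shift is forced, through a functional equation of the type used by Kotlarski~\cite{kotlarski}.

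\subsection{Background and Preliminaries}

The agents communicate over a connected graph through a symmetric, doubly stochastic matrix $\mathbf W$.
\begin{assumption}\label{as:net}
The mixing matrix satisfies $\beta:=\|\mathbf W-\frac1m\mathbf 1\mathbf 1^T\|_2<1$.
\end{assumption}

A \emph{potential} is a continuous function $V:\R^d\to\R$, taken up to an additive constant, for which $f_V=e^{-V}/\int e^{-V}$ is a bounded probability density. A \emph{class} $\mathcal U$ is a set of potentials closed under translations.

An \emph{averaging scheme} on $\mathcal U$ assigns to each agent $i$ and each $V\in\mathcal U$ a Markov kernel $K_i^V(x,dz)$, the law of the agent's displacement from $x$. We require that it not depend on the choice of origin:
\[
K_i^{V(\cdot-y)}(x+y,\cdot)=K_i^V(x,\cdot).
\]
Given $(U_1,\dots,U_m)\in\mathcal U^m$, the \emph{averaged chain}, with kernel $P$, moves from $X$ to
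\begin{equation}\label{eq:avg}
X'=\frac1m\sum_{i=1}^m(X+Z_i),\qquad Z_i\sim K_i^{U_i}(X,\cdot)\text{ independently}.
\end{equation}
The scheme is \emph{exact} if $\pi P=\pi$ for every tuple. It is \emph{degenerate} if there is $e\ne0$ such that, for every tuple, $e\cdot X'=e\cdot X$ almost surely when $X\sim\pi$.

An agent may use all of $U_i$ and unlimited computation, for instance any number of Langevin, Hamiltonian or Metropolis steps. With full averaging, the algorithm of~\cite{kcjj} without tracking is such a scheme. Tracking variables and random numbers shared between agents are outside the definition.

Our algorithm uses the following condition.
\begin{assumption}\label{as:an}
The potential $V$ is smooth, and there are $G,R>0$ with $GR\ge1$ such that, for all $x$, all $k\ge1$ and all unit vectors $\theta_1,\dots,\theta_k$,
\[
|\nabla^kV(x)[\theta_1,\dots,\theta_k]|\le k!\,G\,R^{1-k}.
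\]
\end{assumption}
Thus $G$ bounds the gradient and $R$ is a radius of analyticity. One can always arrange $GR\ge1$ by increasing $G$.

We write $\ii=\sqrt{-1}$ and $\hat g(\eta)=\int e^{\ii\eta\cdot x}g(x)\,dx$. The dot product is extended bilinearly to $\mathbb C^d$, and $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$.

\section{Decentralized Sampling by Exact Averaging}

Algorithm~\ref{alg} rests on a \emph{complex shift}, which says what law the local displacement should have, and a \emph{Taylor test}, which produces that law. We describe them in turn.

\subsection{Complex Shift of the Potential}

Suppose that, for some function $\sigma$ common to all agents, the displacement from $x$ satisfies
\begin{equation}\label{eq:shift}
\E\,e^{\ii\xi\cdot Z_i}=\exp\big\{-\xi\cdot\sigma(\xi)+U_i(x)-U_i(x+\ii\sigma(\xi))\big\}.
\end{equation}
The exponent is affine in $U_i$. By independence, the average~\eqref{eq:avg} then satisfies
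\begin{equation}\label{eq:contour}
e^{-U(x)}\,\E\big[e^{\ii m\xi\cdot X'}\mid X=x\big]=F(x+\ii\sigma(\xi)),\qquad F(z)=e^{\ii m\xi\cdot z-U(z)} .
\end{equation}
Integrating in $x$ and moving the contour back to $\R^d$ removes $\sigma$, so $X'\sim\pi$ whenever $X\sim\pi$.

The difficulty is to make the right side of~\eqref{eq:shift} the characteristic function of a probability measure. Langevin dynamics suggests $\sigma(\xi)=h\xi$, but this works only for mixtures of Gaussians. We will use a bounded $\sigma$.

\subsection{Taylor Acceptance Test of Random Order}

Under Assumption~\ref{as:an}, set
\[
\epsilon=\frac1{8G},\qquad\lambda=\frac{GR}{16},\qquad q_n=\frac{4^{1-n}}{n^2},\qquad p_n=q_n-q_{n+1}\quad(n\ge1).
\]
Let $q^{*k}_n=\sum_{n_1+\dots+n_k=n}q_{n_1}\cdots q_{n_k}$, the sum being over positive integers.

A \emph{proposal} consists of a length $N$ with $\mathbb P(N=n)=p_n$, uniform unit vectors $\theta_1,\dots,\theta_N$, and standard exponential variables $E_1,\dots,E_N$, all independent. Its displacement and its test statistic at $x$ are
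\begin{equation}\label{eq:test}
D=\epsilon\sum_{j=1}^NE_j\theta_j,\qquad
\aleph_V(x)=\frac1{\lambda p_N}\sum_{k=1}^N\frac{(\lambda\epsilon)^k}{k!}\,q_N^{*k}\,\nabla^kV(x)[\theta_1,\dots,\theta_k].
\end{equation}
It is accepted with probability $(1-\aleph_V(x))/2$. Lemma~\ref{lem:test} shows that $|\aleph_V|\le1/3$.

The sum in~\eqref{eq:test} is finite and uses derivatives at $x$ only. With probability $15/16$ it is a single directional derivative. Nested forward differentiation evaluates it at $O(N3^N)$ times the cost of $V$, and this factor has finite mean.

\subsection{The Algorithm}

Each agent tests a Poisson number of proposals at its current point and adds up those it accepts. The network then performs $k_t\ge1$ mixing rounds. As in~\cite{berahas,kcjj}, $k_t$ may grow with $t$. The agents share the constants $G$ and $R$ and exchange nothing but parameters.

\begin{algorithm}[h]
\SetAlgoLined
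\KwResult{Iterates $\omega_i^t$ and their network mean $\bar\omega^t$.}
Start all agents at a common point $\omega^0\sim\mu$\;
\For{$t=0,1,2,\dots$}{
 \For{$i=1,\dots,m$, independently}{
  Draw a Poisson$(2\lambda)$ number of independent proposals\;
  Accept each independently with probability $(1-\aleph_{U_i}(\omega_i^t))/2$\;
  Let $Z_i^t$ be the sum of the accepted displacements\;
 }
 $\omega_i^{t+1}=\sum_j(\mathbf W^{k_t})_{ij}(\omega_j^t+Z_j^t)$ for every $i$\;
}
\caption{Decentralized sampling by exact averaging}\label{alg}
\end{algorithm}

\section{Exactness and Convergence Analysis}

We first study the averaged chain, then its implementation on the network, and finally all other averaging schemes. The proofs are in the appendix. In the first three theorems, $m\ge1$ is arbitrary, each $U_i$ satisfies Assumption~\ref{as:an} with the same $G$ and $R$, and $P$ is the kernel~\eqref{eq:avg} for the local step of Algorithm~\ref{alg}.

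\begin{theorem}\label{th:exact}
The local step satisfies~\eqref{eq:shift} with a function $\sigma:\R^d\to\R^d$ that depends only on $d,G,R$. The posterior is exactly invariant, $\pi P=\pi$, and $P^t(x,\cdot)\to\pi$ in total variation for every $x$.
\end{theorem}

The rate depends on the data only through $G$, $R$ and the global posterior. Since $2mG/R$ bounds $\|\nabla^2U\|$, the quantity $\kappa$ below plays the role of a condition number.

\begin{theorem}\label{th:rate}
Suppose that $\Var_\pi g\le C_P\int|\nabla g|^2d\pi$ for all bounded Lipschitz $g$, and let $\kappa=C_PmG/R$. Then, for a universal constant $c>0$,
\[
\chi^2(\mu P^t\,\|\,\pi)\le(1-\gamma)^t\chi^2(\mu\,\|\,\pi),\qquad\gamma=\frac{c}{1+\kappa d}.
\]
\end{theorem}

On a general graph the averaging is inexact. The resulting errors add up without being amplified.

\begin{theorem}\label{th:net}
Under Assumption~\ref{as:net}, the iterates of Algorithm~\ref{alg} satisfy
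\[
\E\Big(\sum_i|\omega_i^{t+1}-\bar\omega^{t+1}|^2\Big)^{1/2}\le\frac{mR\,\beta^{k_t}}{1-\beta}.
\]
If $\sum_t\beta^{k_t}<\infty$, then for every $\mu$ the law of $\bar\omega^t$ tends to $\pi$ in total variation, and the law of each $\omega^t_i$ tends to $\pi$ weakly. Under the hypothesis of Theorem~\ref{th:rate}, for any schedule,
\[
\TV(\law(\bar\omega^t),\pi)\le\frac12(1-\gamma)^{t/2}\chi^2(\mu\,\|\,\pi)^{1/2}+\frac{m^{3/2}GR}{1-\beta}\sum_{s<t}\beta^{k_s}.
\]
\end{theorem}

In particular, when $\chi^2(\mu\|\pi)=O(1)$, error $\delta$ is reached after $T=O((1+\kappa d)\log(1/\delta))$ iterations of $O((1-\beta)^{-1}\log\frac{mGRT}{(1-\beta)\delta})$ mixing rounds each.

We now turn to arbitrary averaging schemes. One potential in the class will serve as a reference.

\begin{assumption}\label{as:ref}
There are $m\ge3$ agents, and $\mathcal U$ contains a potential $V_0$ such that $\hat f_{V_0}$ has no zeros.
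\end{assumption}

A Gaussian, Laplace or hyperbolic secant density will do. Define
\[
\Phi_i^V(\eta,\xi)=\E\,e^{\ii\eta\cdot X+\ii\xi\cdot Z},\qquad X\sim f_V,\quad Z\sim K_i^V(X,\cdot).
\]
Multiplying $\hat f(\eta)$ by $e^{\eta\cdot\sigma}$ corresponds to replacing $f(x)$ by $f(x+\ii\sigma)$. The next theorem therefore says that every exact scheme is a complex shift.

\begin{theorem}\label{th:structure}
Under Assumption~\ref{as:ref}, an averaging scheme is exact if and only if there are continuous functions $\sigma:\R^d\to\mathbb C^d$ and $c_1,\dots,c_m:\R^d\to\mathbb C$ such that, for all $i$, all $V\in\mathcal U$ and all $\eta,\xi$,
\begin{equation}\label{eq:structure}
\Phi_i^V(\eta,\xi)=c_i(\xi)\,e^{\eta\cdot\sigma(\xi)}\hat f_V(\eta),\qquad\prod_{i=1}^mc_i(\xi)=e^{-m\xi\cdot\sigma(\xi)} .
\end{equation}
\end{theorem}

Call $\mathcal U$ \emph{averageable} if it admits a nondegenerate exact scheme. Call it a \emph{Gaussian mixture class} if there is $\tau>0$ such that every $f_V$, $V\in\mathcal U$, is the convolution of a probability measure with $\mathcal N(0,\tau I)$.

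\begin{theorem}\label{th:class}
Let Assumption~\ref{as:ref} hold.
\begin{enumerate}
\item[(a)] Every potential in an averageable class is real analytic.
\item[(b)] A class with a common Lipschitz constant is averageable if and only if its members satisfy Assumption~\ref{as:an} with common constants $G,R$.
\item[(c)] A class that contains a quadratic potential is averageable if and only if it is a Gaussian mixture class.
\item[(d)] A nondegenerate exact scheme whose local steps $x\mapsto x+Z_i$ are reversible for the local posteriors $f_{U_i}$ exists if and only if $\mathcal U$ is a Gaussian mixture class. In every such scheme, $K_i^V(x,\{0\})=0$ for almost every $x$.
\end{enumerate}
\end{theorem}

By part (d), no nondegenerate exact scheme is made of Metropolis--Hastings steps for the local posteriors that reject with positive probability.

Finally, the obstruction persists when a small error is tolerated. This is so both for strongly convex potentials and for the finitely smooth counterpart of Assumption~\ref{as:an}.

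\begin{theorem}\label{th:lower}
Fix integers $d\ge1$, $m\ge3$ and $r\ge2$. There are $B,c,\delta_0>0$, depending only on $d,m,r$, with the following property. Consider either of these families of tuples:
\begin{enumerate}
\item[(i)] each $U_i$ satisfies $\frac12I\preceq\nabla^2U_i\preceq2I$, and its derivatives of orders $2,\dots,r$ are bounded by $B$;
\item[(ii)] the derivatives of each $U_i$ of orders $1,\dots,r$ are bounded by $B$, and $\pi$ has Poincar\'e constant at most $B$.
\end{enumerate}
Let $\delta\le\delta_0$. Suppose that an averaging scheme, which may depend on $\delta$, satisfies $\TV(\mu P^t,\pi)\le\delta$ for every tuple in the family, every initial law $\mu\le2\pi$ and every $t\ge T$. Then
\[
T\ge c\,\delta^{-1/(4r+2)}\big/\sqrt{\log(1/\delta)} .
\]
\end{theorem}

Thus no bound on finitely many derivatives can replace Assumption~\ref{as:an} in Theorem~\ref{th:rate}, whichever local step is used.

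\section{Examples}

We apply the theorems to the four kinds of model considered in~\cite{kcjj}. The examples are analytical, and we report no numerical experiments.

\subsection{Gaussian Mixture Model}\label{s:gmm}

Suppose that $f_V$ is the law of $X=M+\zeta$, with $\zeta\sim\mathcal N(0,\tau I)$ independent of $M$. The law of $M$ is determined by $V$ and $\tau$. Let the agent draw $M$ given $X=x$ and move to $2M-x$. This is a reflected version of the split Gibbs step~\cite{rendell,vono}. It is reversible because $(M+\zeta,M-\zeta)$ is exchangeable. Since $Z=-2\zeta$,
\[
\Phi^V(\eta,\xi)=\E e^{\ii\eta\cdot M}\,e^{-\tau|\eta-2\xi|^2/2}=e^{-2\tau|\xi|^2}e^{2\tau\eta\cdot\xi}\hat f_V(\eta),
\]
which is~\eqref{eq:structure} with $\sigma(\xi)=2\tau\xi$. This applies to the posterior of the means of a Gaussian mixture with known variances and a Gaussian prior, which is itself a finite mixture of Gaussians.

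\subsection{Linear Regression}

For quadratic $U_i$ with $h\nabla^2U_i\preceq2I$, the preceding step with $\tau=h/2$ is
\[
Z_i\sim\mathcal N\big(-h\nabla U_i(x),\ 2hI-h^2\nabla^2U_i\big).
\]
Subtracting a local Hessian term from the Langevin noise covariance therefore makes the plain average exact, however different the agents' features are.

\subsection{Logistic Regression}

Let each agent hold at most $n$ observations $(v_l,y_l)$, where $n\ge1$, $|v_l|\le1$ and $y_l=\pm1$. With a hyperbolic secant prior,
\[
U_i(x)=\sum_l\log\big(1+e^{-y_lv_l\cdot x}\big)+\frac1m\sum_{j=1}^d\log\cosh x_j .
\]
The logistic function and $\tanh$ are bounded by $1$ on the strip $|\im z|\le3/4$. Cauchy's estimates give Assumption~\ref{as:an} with $R=3/4$ and $G=n+1+\sqrt d/m$. The averaged chain is thus exact even if each agent sees only one label.

The tails of the prior matter. With a Gaussian prior, the posterior after one observation with $v_1\neq0$ has complex poles, whereas a Gaussian convolution is entire. By Theorem~\ref{th:class}(c), for $m\ge3$ no class containing both this posterior and the prior is averageable.

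\subsection{Bayesian Neural Networks}

Consider a network with $\tanh$ activations, cross-entropy loss and a uniform prior on weights in $(-1,1)^d$. Write the weights as $\tanh x_j$. The loss is holomorphic near the closed cube, so as a function of $x$ it is bounded and holomorphic on a tube around $\R^d$. The prior contributes $\frac2m\sum_j\log\cosh x_j$ to $U_i$. Hence Assumption~\ref{as:an} holds. The posterior is a bounded perturbation of a product of logistic laws, so it satisfies a Poincar\'e inequality. Theorems~\ref{th:exact}--\ref{th:net} apply to this nonconvex model, although the constants may be large. A potential with a kink, as produced by ReLU activations, is excluded by Theorem~\ref{th:class}(a).

\section{Perspectives and Conclusion}

The average of independent local steps can preserve the posterior exactly. With three or more agents, under Assumption~\ref{as:ref}, the only mechanism is a complex shift of the potential, and for Lipschitz classes it is available precisely under uniform analyticity. The necessity proofs do not cover two agents, shared randomness or tracking variables. In particular, we have proved convergence for Algorithm~\ref{alg}, and the ergodicity of the tracked chain of~\cite{kcjj} is not settled here. We do not claim that the factor $\kappa d$ or the exponent in Theorem~\ref{th:lower} is optimal.

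\appendix
\section{Proofs of Theoretical Results}

\subsection{Exactness of the Averaged Chain}

\begin{lemma}\label{lem:test}
Under Assumption~\ref{as:an}, every proposal satisfies $|\aleph_V(x)|\le1/3$ and $|\nabla\aleph_V(x)|\le1/R$. Moreover $\E\aleph_V(x)=0$.
\end{lemma}
\begin{proof}
For $n\ge2$,
\[
\sum_{j=1}^{n-1}\frac1{j^2(n-j)^2}=\frac1{n^2}\sum_{j=1}^{n-1}\Big(\frac1j+\frac1{n-j}\Big)^2\le\frac4{n^2}\sum_{j\ge1}\frac1{j^2}\le\frac8{n^2}.
\]
Hence $q^{*2}_n\le32q_n$, and by induction $q_n^{*k}\le32^{k-1}q_n$. Also $p_n\ge q_n/2$. Since $2\epsilon G=1/4$ and $32\lambda\epsilon/R=1/4$, the $k$th term of $\aleph_V$ is at most $4^{-k}$ in absolute value, and its gradient has norm at most $(k+1)4^{-k}/R$. These series sum to $1/3$ and $7/(9R)$. Each term is odd in $\theta_1$, so the mean is zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
Let $Q$ be the law of a proposal. The accepted proposals of an agent with potential $V$ form a Poisson process of intensity $\lambda(1-\aleph_V(x))Q$. Since $\E\aleph_V=0$,
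\begin{equation}\label{eq:lk}
\E e^{\ii\xi\cdot Z}=\exp\Big\{\lambda\big(\E e^{\ii\xi\cdot D}-1\big)-\lambda\E\big[\aleph_V(x)e^{\ii\xi\cdot D}\big]\Big\}.
\end{equation}
For a single flight put
\[
\psi=\E e^{\ii\epsilon E_1\xi\cdot\theta_1}=\E\frac1{1-\ii\epsilon\xi\cdot\theta_1},\qquad
b=\E\big[\theta_1e^{\ii\epsilon E_1\xi\cdot\theta_1}\big]=\E\frac{\theta_1}{1-\ii\epsilon\xi\cdot\theta_1}.
\]
Then $\ii\epsilon\,\xi\cdot b=\psi-1$ and $|\psi|,|b|\le1$. By the symmetry of $\theta_1$, $\psi$ is real and $b$ is purely imaginary. Define
\[
\Psi=\sum_{n\ge1}q_n\psi^{n-1},\qquad\ii\sigma(\xi)=\lambda\epsilon\,\Psi\,b .
\]
Thus $\sigma$ is real and $|\sigma|\le2\lambda\epsilon=R/64$.

As $q_n=\mathbb P(N\ge n)$, the first term in~\eqref{eq:lk} is
\[
\lambda\sum_np_n(\psi^n-1)=\lambda(\psi-1)\Psi=\ii\xi\cdot\ii\sigma=-\xi\cdot\sigma .
\]
For the second term, independence of the flights gives, for $k\le n$,
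\[
\E\big[\nabla^kV(x)[\theta_1,\dots,\theta_k]\,e^{\ii\xi\cdot D}\mid N=n\big]=\nabla^kV(x)[b,\dots,b]\,\psi^{n-k}.
\]
We have $\sum_nq_n^{*k}\psi^{n-k}=\Psi^k$, and the double series converges absolutely by the bounds in Lemma~\ref{lem:test}. Therefore
\begin{equation}\label{eq:taylor}
\lambda\E\big[\aleph_V(x)e^{\ii\xi\cdot D}\big]=\sum_{k\ge1}\frac1{k!}\nabla^kV(x)[\ii\sigma,\dots,\ii\sigma].
\end{equation}
By Assumption~\ref{as:an}, $V$ is real analytic, and the $k$th Taylor term at a complex increment $z$ is at most $GR^{1-k}(|\re z|+|\im z|)^k$ in modulus. So $V$ extends holomorphically to $|\im z|<R$, with
\begin{equation}\label{eq:tube}
|V(x+z)-V(x)|\le GR\qquad(x\in\R^d,\ |z|\le R/4).
\end{equation}
The sum in~\eqref{eq:taylor} is $V(x+\ii\sigma)-V(x)$. This proves~\eqref{eq:shift}, and hence~\eqref{eq:contour}.

By~\eqref{eq:tube} and dominated convergence, $s\mapsto\int F(x+\ii s\sigma)\,dx$ is holomorphic on the disc $|s|<2$. It is constant for imaginary $s$, where the shift is real, so it is constant. Comparing $s=1$ with $s=0$ shows that $\pi P$ and $\pi$ have the same characteristic function.

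Finally, $P(x,\cdot)$ is $e^{-m\lambda}\delta_x$ plus an absolutely continuous measure. The density of the latter is positive almost everywhere, as one sees from the event that exactly one proposal is accepted and it has $N=1$. So $P$ is $\pi$-irreducible and aperiodic. Such a chain with invariant law $\pi$ converges in total variation from $\pi$-almost every point~\cite[Theorem~1]{tierney}. From any point, the first move occurs at a geometric time and has an absolutely continuous law. Convergence therefore holds from every point.
\end{proof}

\subsection{Rate of Convergence}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Here $c$ and $C$ are universal positive constants. We extract from $P$ a component that depends regularly on $x$, and apply the Poincar\'e inequality to it.

\emph{A regular component.} Let $w(r)=(r-1)(2-r)$ on $[1,2]$ and $w=0$ elsewhere. Let $\rho$ be the density of $r\theta$, where $r$ has density $30w^2$ and $\theta$ is an independent uniform unit vector. In polar coordinates,
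\[
\int|\nabla\sqrt\rho|^2=30\int_1^2\Big(w'-\frac{d-1}{2r}w\Big)^2dr\le Cd^2 .
\]
Write $H^2(\nu,\nu')=\int(\sqrt{d\nu}-\sqrt{d\nu'})^2$. By isotropy,
\begin{equation}\label{eq:hell}
H^2(\rho,\rho(\cdot-v))\le\int(v\cdot\nabla\sqrt\rho)^2\le Cd|v|^2 .
\end{equation}

On proposals define $u=\mathbf 1_{\{N=1\}}e^{E_1}w(E_1)^2\in[0,1]$. Split the accepted proposals of agent $i$ into two independent Poisson processes, of intensities
\[
\tfrac13\lambda u\,Q\qquad\text{and}\qquad\lambda\big(1-\aleph_{U_i}(x)-\tfrac13u\big)Q .
\]
The bracket is at least $1/3$. Pooling the agents, we obtain
\[
X'=x+\frac\epsilon m(Y_1+\dots+Y_J)+\Delta(\Pi_x).
\]
Here the $Y_j$ have density $\rho$, the count $J$ is Poisson with mean $\Lambda=m\lambda p_1/90$, and $\Pi_x$ is the pooled second process. These are all independent, and the function $\Delta$ does not depend on $x$.

Since $GR\ge1$, we have $\Lambda\ge c$. With $n=\lceil\Lambda/2\rceil$, the Paley--Zygmund inequality gives $\alpha:=\mathbb P(J\ge n)\ge c$. Let $S(x,\cdot)$ be the law of $X'$ given $J\ge n$. Then $P\ge\alpha S$.

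As in Stam's inequality for Fisher information, absorb $x$ by adding $mx/(\epsilon n)$ to each of $Y_1,\dots,Y_n$. The quantity $H^2$ is subadditive over products and does not increase under measurable maps. For Poisson processes with intensities $\nu,\nu'$ it equals $2(1-e^{-H^2(\nu,\nu')/2})\le H^2(\nu,\nu')$. By~\eqref{eq:hell} and Lemma~\ref{lem:test},
\[
H^2(S(x,\cdot),S(y,\cdot))\le\Big(\frac{Cdm^2}{\epsilon^2n}+\frac{m\lambda}{R^2}\Big)|x-y|^2\le\mathcal I\,|x-y|^2,\qquad\mathcal I=\frac{CdmG}R .
\]
The last step uses $n\ge cm\lambda$ and $\lambda\epsilon^2=R/(1024G)$.

\emph{Contraction.} Let $g$ be bounded and measurable, and let $v(x)$ be its variance under $P(x,\cdot)$. For any constant $a$, Cauchy--Schwarz gives
\[
|Sg(x)-Sg(y)|^2\le2\mathcal I|x-y|^2\big\{S[(g-a)^2](x)+S[(g-a)^2](y)\big\}.
\]
In particular $S$ maps bounded functions to Lipschitz functions. Take $a=Pg(x)$, so that $S[(g-a)^2](x)\le v(x)/\alpha$, and let $y\to x$. This gives $|\nabla Sg|^2\le4\mathcal Iv/\alpha$ almost everywhere. Jensen's inequality also gives $(Sg-Pg)^2\le v/\alpha$. Hence
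\[
\Var_\pi(Pg)\le2\Var_\pi(Sg)+2\int(Sg-Pg)^2d\pi\le\frac{8C_P\mathcal I+2}\alpha\int v\,d\pi\le C(1+\kappa d)\int v\,d\pi .
\]
By invariance, $\int v\,d\pi=\Var_\pi g-\Var_\pi(Pg)$. Rearranging gives $\Var_\pi(Pg)\le(1-\gamma)\Var_\pi g$, which extends to $L^2(\pi)$ by density. On mean-zero functions the adjoint $P^*$ has the same norm as $P$. Applying it $t$ times to $d\mu/d\pi-1$ proves the theorem.
\end{proof}

\subsection{Coupling the Network to the Averaged Chain}

\begin{proof}[Proof of Theorem~\ref{th:net}]
Let $e_t=\E(\sum_i|\omega_i^t-\bar\omega^t|^2)^{1/2}$, so that $e_0=0$. Since $\E|Z_i^t|\le2\lambda\epsilon\,\E N\le R$, we have $e_{t+1}\le\beta^{k_t}(e_t+mR)$. By induction $e_t\le mR\beta/(1-\beta)$. Substituting this back gives the first claim.

Fix $s$ and start an averaged chain at $X^s=\bar\omega^s$. Drive it with the same proposals and uniform variables as the network, but evaluate its tests at $X^t$. The displacement of a proposal does not depend on the point where it is tested, and $\mathbf W$ preserves means. So $X^t=\bar\omega^t$ as long as all decisions have agreed.

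By Lemma~\ref{lem:test}, the first disagreement occurs at step $t$ with probability at most
\[
\sum_i2\lambda\,\frac{\E|\omega_i^t-\bar\omega^t|}{2R}\le\frac{\lambda\sqrt m}R\,e_t .
\]
Consequently
\[
\TV\big(\law(\bar\omega^t),\law(\bar\omega^s)P^{t-s}\big)\le\frac{\lambda\sqrt m}R\sum_{l=s}^{t-1}e_l .
\]
Taking $s=0$ and using Theorem~\ref{th:rate} gives the last claim. If $\sum_t\beta^{k_t}<\infty$, then $\sum_le_l<\infty$. Let $t\to\infty$ using Theorem~\ref{th:exact}, and then let $s\to\infty$. This shows that $\law(\bar\omega^t)\to\pi$ in total variation. Since $e_t\to0$, each $\omega_i^t$ converges weakly to $\pi$.
\end{proof}

\subsection{Structure of Exact Schemes}

Let $\varphi_i^V(x,\xi)=\int e^{\ii\xi\cdot z}K_i^V(x,dz)$. Then $\Phi_i^V(\cdot,\xi)$ is the Fourier transform of $f_V\varphi_i^V(\cdot,\xi)$.

For bounded integrable $h_1,\dots,h_m$ and $\eta\in\R^d$, put
\[
J_h(y_2,\dots,y_m)=\int e^{\ii\eta\cdot x}h_1(x)\prod_{i\ge2}h_i(x-y_i)\,dx .
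\]
This function is integrable, and it is continuous because translation is continuous in $L^1$. If $\eta_1+\dots+\eta_m=\eta$, a change of variables gives
\begin{equation}\label{eq:J}
\int e^{-\ii\sum_{i\ge2}\eta_i\cdot y_i}J_h(y)\,dy=\prod_{i=1}^m\hat h_i(\eta_i).
\end{equation}

\begin{lemma}\label{lem:id}
Suppose that $\TV(\pi P,\pi)\le\delta$ for every tuple obtained by translating the entries of $(U_1,\dots,U_m)$ separately. Then, whenever $\eta_1+\dots+\eta_m=m\xi$,
\[
\Big|\prod_i\Phi_i^{U_i}(\eta_i,\xi)-\prod_i\hat f_{U_i}(\eta_i)\Big|\le2\delta .
\]
\end{lemma}
\begin{proof}
Take $\eta=m\xi$, $f_i=f_{U_i}$ and $h_i=f_i\varphi_i^{U_i}(\cdot,\xi)$. Let $z(y)=\int f_1(x)\prod_{i\ge2}f_i(x-y_i)\,dx$, so that $\int z(y)\,dy=1$. By equivariance and independence, $J_h(y)/z(y)$ and $J_f(y)/z(y)$ are the integrals of $e^{\ii m\xi\cdot x}$ under $\pi P$ and $\pi$ for the translated tuple. So $|J_h-J_f|\le2\delta z$. Now apply~\eqref{eq:J}.
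\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:structure}]
Suppose that the scheme is exact. Fix $\xi$ and let $A_i(\eta)=\Phi_i^{V_0}(\eta,\xi)/\hat f_{V_0}(\eta)$. Lemma~\ref{lem:id} with $\delta=0$ gives
\begin{equation}\label{eq:prod}
\prod_iA_i(\eta_i)=1\qquad\text{whenever }\sum_i\eta_i=m\xi .
\end{equation}
In particular no $A_i$ vanishes. Put $c_i=A_i(0)$.

Choose distinct agents $i,j,l$. Set $\eta_l=m\xi-\eta-\eta'$, give all agents other than these three the argument $0$, and compare $(\eta_i,\eta_j)=(\eta+\eta',0)$ with $(\eta,\eta')$. This yields
\[
A_i(\eta+\eta')\,c_j=A_i(\eta)A_j(\eta').
\]
Taking $\eta=0$ shows that $A=A_i/c_i$ does not depend on $i$. Then $A(\eta+\eta')=A(\eta)A(\eta')$.

The function $A$ is jointly continuous and nonzero in $(\eta,\xi)\in\R^{2d}$, and it equals $1$ at $\eta=0$. It therefore has a continuous logarithm vanishing at $\eta=0$. By continuity this logarithm is additive in $\eta$, so it equals $\eta\cdot\sigma(\xi)$ with $\sigma$ continuous. Now~\eqref{eq:prod} gives the second identity in~\eqref{eq:structure}. Applying Lemma~\ref{lem:id} with $V$ at agent $i$ and $V_0$ elsewhere gives
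\[
\Phi_i^V(\eta,\xi)\,e^{(m\xi-\eta)\cdot\sigma}\prod_{j\ne i}c_j=\hat f_V(\eta),
\]
which is the first identity.

Conversely, assume~\eqref{eq:structure}, and let $f_i,h_i$ be as in Lemma~\ref{lem:id}. For any $\eta$, identity~\eqref{eq:J} shows that the continuous functions $J_h$ and $e^{(\eta-m\xi)\cdot\sigma}J_f$ have the same Fourier transform. They therefore agree at $y=0$. Thus, for $X\sim\pi$,
\begin{equation}\label{eq:joint}
\E\,e^{\ii\eta\cdot X+\ii m\xi\cdot(X'-X)}=e^{(\eta-m\xi)\cdot\sigma(\xi)}\,\hat\pi(\eta).
\end{equation}
Taking $\eta=m\xi$ proves exactness.
\end{proof}

\subsection{Classification of Averageable Classes}

We begin with two properties of an exact scheme. First,~\eqref{eq:structure} implies $\sigma(0)=0$ and, by complex conjugation, $\sigma(-\xi)=-\overline{\sigma(\xi)}$. Second, if the scheme is nondegenerate, then
\begin{equation}\label{eq:span}
\{\re\sigma(\xi):|\xi|<a\}\text{ spans }\R^d\text{ for every }a>0 .
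\end{equation}
Indeed, suppose that $e\ne0$ is orthogonal to this set. By~\eqref{eq:joint} with $\eta=0$ and $\xi=te$, the characteristic function of $e\cdot(X'-X)$ has modulus one near the origin. This variable is then constant. The constant is zero because $X$ and $X'$ have the same law, so the scheme is degenerate.

\begin{proof}[Proof of Theorem~\ref{th:class}(a) and (b)]
Take a nondegenerate exact scheme. By~\eqref{eq:span}, choose $\xi_1,\dots,\xi_d$ such that the vectors $s_j=\re\sigma(\xi_j)$ form a basis. Since $|\Phi_1^V(\eta,\pm\xi_j)|\le1$, we get $|\hat f_V(\eta)|\le C\exp(-\max_j|\eta\cdot s_j|)$. So $f_V$ is real analytic, and as it is positive, so is $V$. This proves (a).

In (b), sufficiency follows from Theorem~\ref{th:exact}. For necessity, let $L$ be the common Lipschitz constant, and write $f=f_V$, so that $f(x+y)\le e^{L|y|}f(x)$. By~\eqref{eq:span} and continuity we may choose the basis with $(L+1)|s_j|\le1$. All constants below are independent of $V$.

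For $\xi=\pm\xi_j$, consider the function
\[
x\longmapsto c_1(\xi)^{-1}\big(f\varphi_1^V(\cdot,\xi)\big)(x+\im\sigma(\xi)).
\]
It is bounded in modulus by $Cf(x)$, and its Fourier transform is $e^{\pm\eta\cdot s_j}\hat f(\eta)$. Half the sum of these $2d$ functions is a function $h$ with
\[
|h|\le Cf,\qquad\hat h=M\hat f,\qquad M(\eta)=\sum_j\cosh(\eta\cdot s_j).
\]
For complex $\eta$ with $|\im\eta|\le L+1$,
\[
\re M(\eta)\ge\cos(1)\sum_j\cosh(\re\eta\cdot s_j)\ge ce^{2a|\re\eta|}
\]
for some $a,c>0$. The inverse Fourier transform $k$ of $1/M$ is therefore holomorphic on $|\im z|<2a$. Moving the contour by $-\ii(L+1)\re z/|\re z|$ gives
\[
|k(z)|\le Ce^{-(L+1)|\re z|}\qquad(|\im z|\le a).
\]
Now $f=k*h$, so $f$ extends holomorphically to $|\im z|<a$. For real $x$ and complex $|z|<a$,
\[
|f(x+z)|\le C\int e^{-(L+1)|x+\re z-y|}f(y)\,dy\le C_1f(x).
\]
By the Schwarz lemma on complex lines, $|f(x+z)/f(x)-1|\le1/2$ for $|z|\le a':=a/(2C_1+2)$. On this ball, $V(x+z)-V(x)=-\log(f(x+z)/f(x))$ is holomorphic and bounded by $1$. Apply Cauchy's estimate to $z=\sum_{l\le n}t_l\theta_l$ on the polydisc $|t_l|\le a'/n$. This gives
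\[
|\nabla^nV(x)[\theta_1,\dots,\theta_n]|\le(n/a')^n\le n!\,(e/a')^n .
\]
Hence Assumption~\ref{as:an} holds with $R=a'/e$ and $G=1/R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:class}(c) and (d)]
On a Gaussian mixture class, the reversible scheme of Section~\ref{s:gmm} is exact by Theorem~\ref{th:structure}. It is nondegenerate by~\eqref{eq:joint} with $\eta=0$. For the converses, we show that $\sigma$ is real and linear in both cases, and then draw the conclusion.

\emph{A quadratic potential.} Suppose that $\frac12x\cdot Ax$ belongs to $\mathcal U$, where necessarily $A\succ0$. Fourier inversion in~\eqref{eq:structure} gives
\[
\varphi_1(x,\xi)=g(\xi)e^{-\ii Ax\cdot\sigma(\xi)},\qquad g=c_1e^{\sigma\cdot A\sigma/2}.
\]
By continuity in $\xi$, this holds for almost every $x$ simultaneously for all $\xi$. By continuity in $x$, the right side is a characteristic function for every $x$. It is bounded in $x$ and $g$ has no zeros, so $\sigma$ is real.

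By Cauchy--Schwarz for a covariance, every characteristic function satisfies
\[
|\varphi(\xi+\zeta)-\varphi(\xi)\varphi(\zeta)|^2\le1-|\varphi(\zeta)|^2 .
\]
If $\sigma(\xi+\zeta)\ne\sigma(\xi)+\sigma(\zeta)$, we can choose $x$ so that $\varphi(\xi+\zeta)$ and $\varphi(\xi)\varphi(\zeta)$ have opposite phases. Then $|g(\xi)g(\zeta)|^2\le1-|g(\zeta)|^2$. Since $g$ is continuous and nonzero with $g(0)=1$, this is impossible for $\xi$ in a given ball and all sufficiently small $\zeta$. For arbitrary $\xi,\zeta$ and large $n$, it follows that
\[
\sigma(\xi+\zeta)-\sigma(\xi)=n\sigma(\zeta/n)=\sigma(\zeta).
\]
So $\sigma$ is additive and continuous, hence linear.

\emph{Reversible steps.} Let $X\sim f_{V_0}$ and $Y=X+Z_i$. By~\eqref{eq:structure},
\[
\E e^{\ii\zeta\cdot X+\ii\xi\cdot Y}=c_i(\xi)e^{(\zeta+\xi)\cdot\sigma(\xi)}\hat f_{V_0}(\zeta+\xi).
\]
Since $Y\sim f_{V_0}$, the case $\zeta=0$ gives $c_i(\xi)=e^{-\xi\cdot\sigma(\xi)}$. Exchangeability then gives $e^{\zeta\cdot\sigma(\xi)}=e^{\xi\cdot\sigma(\zeta)}$. The exponents agree by continuity, so $\sigma$ is linear. It is real because $\sigma(-\xi)=-\overline{\sigma(\xi)}$.

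\emph{Conclusion.} Write $\sigma(\xi)=H\xi$. The matrix $H$ is invertible by~\eqref{eq:span}. Each $c_i=\Phi_i^V(0,\cdot)$ is a characteristic function, and their product $e^{-m\xi\cdot H\xi}$ is Gaussian. Cram\'er's theorem~\cite{cramer} states that independent summands of a Gaussian variable are Gaussian, possibly degenerate. Applied to projections, it gives
\[
c_i(\xi)=e^{\ii b_i\cdot\xi-\xi\cdot B_i\xi/2},\qquad B_i\succeq0 .
\]
If $B_i\xi=0$ for some $\xi\ne0$, then $|\Phi_i^{V_0}(H\xi,t\xi)|\to\infty$ as $t\to\infty$, which is impossible. So $B_i\succ0$. In particular $Z_i$ has a density when $X\sim f_V$, which proves the last assertion of (d).

Finally, substitute $\xi=B_1^{-1}H^T\eta$ in~\eqref{eq:structure}. This shows that $e^{\eta\cdot\Sigma\eta/2}\hat f_V(\eta)$ is a characteristic function, where $\Sigma=HB_1^{-1}H^T\succ0$ does not depend on $V$. Thus $f_V$ is a convolution with $\mathcal N(0,\Sigma)$, and we may take $\tau$ to be the least eigenvalue of $\Sigma$.
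\end{proof}

\subsection{Lower Bound under Finite Smoothness}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Constants depend only on $d,m,r$. Let $\mathbf e$ be the first coordinate vector. We show that accuracy forces the local steps to be nearly deterministic translations, as seen at one frequency, and that such steps mix slowly.

\emph{The potentials.} For family (i), let every $g_i$ be the standard Gaussian density. For family (ii), let $g_1\propto\prod_j\sech^mx_j$, and let $g_i\propto\prod_j\sech x_j$ for $i\ge2$. These densities are even and have positive Fourier transforms. For $n\in\mathbb Z$ let $U_{i,n}$ be the potential with density
\[
f_{i,n}(x)\propto g_i(x)(1+a_n\cos nx_1),\qquad a_n=\tfrac1{10}(1+|n|)^{-r}.
\]
Then $f_{i,0}=g_i$, and positivity of $\hat g_i$ gives $\hat f_{i,n}(n\mathbf e)\ge a_n/3$. The derivatives of $\log(1+a_n\cos nx_1)$ of orders $1,\dots,r$ are bounded uniformly in $n$, and the second is at most $1/2$ in modulus. So in case (i), for large $B$, all translates of $(U_{1,n_1},\dots,U_{m,n_m})$ belong to the family.

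In case (ii) we must also bound the Poincar\'e constant. Without the cosine factors, $\pi$ is a product of log-concave laws on $\R$ whose potentials have derivative
\[
m\tanh(s-y_1)+\sum_{i\ge2}\tanh(s-y_i).
\]
This is bounded by $2m$. For $|s-y_1|\ge C$ it has the sign of $s-y_1$ and modulus at least $1/2$. The variances are therefore bounded uniformly in the translations. A log-concave law on $\R$ has Poincar\'e constant at most $12$ times its variance~\cite{bobkov}. The constant of a product is the largest of those of its factors, and reweighting by a function $u>0$ multiplies it by at most $\sup u/\inf u$~\cite[Chapter~4]{bgl}. So these tuples also belong to the family for large $B$.

\emph{Accuracy forces small steps.} Taking $\mu=\pi$ at times $T$ and $T+1$ gives
\begin{equation}\label{eq:near}
\TV(\pi P,\pi)\le\TV(\pi P,\pi P^{T+1})+\TV(\pi P^{T+1},\pi)\le2\delta .
\end{equation}
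Define
\[
A_i(n)=\Phi_i^{U_{i,n}}(n\mathbf e,\mathbf e/m)\big/\hat f_{i,n}(n\mathbf e).
\]
Then $|A_i(n)|\le30(1+|n|)^r$ and $|A_i(0)|\le1$. By Lemma~\ref{lem:id},
\[
\Big|\prod_iA_i(n_i)-1\Big|\le C\delta\prod_i(1+|n_i|)^r\qquad\text{whenever }\sum_in_i=1 .
\]
Let $n_*=\lfloor\delta^{-1/(2r+1)}\rfloor$. For $1\le n\le n_*$ apply this to the three tuples
\[
(n,1-n,0,0,\dots),\qquad(n-1,1-n,1,0,\dots),\qquad(0,0,1,0,\dots).
\]
Each error is at most $C\delta n_*^{2r}\le C/n_*$, which is below $1/2$ if $\delta_0$ is small.

Put $\ell_i(n)=\log|A_i(n)|$ and $\Gamma=-\sum_i\ell_i(0)\ge0$. Comparing the first two tuples and then using the third gives
\[
\ell_1(n)-\ell_1(n-1)=\ell_3(1)-\ell_3(0)+O(1/n_*)=\Gamma+O(1/n_*).
\]
Summing over $n$ gives $n_*\Gamma\le\ell_1(n_*)-\ell_1(0)+C\le C\log n_*+\Gamma$. Hence
\begin{equation}\label{eq:Gamma}
\Gamma\le C\delta^{1/(2r+1)}\log(1/\delta).
\end{equation}

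\emph{Small steps mix slowly.} Consider the tuple with densities $g_1,\dots,g_m$. Its posterior $\pi$ is even and satisfies $\pi\le Cg_i$ for each $i$. Let $u_i=A_i(0)/|A_i(0)|$ and $u=\prod_iu_i$. For $X\sim g_i$,
\[
\E\big|e^{\ii\mathbf e\cdot Z_i/m}-u_i\big|^2=2(1-|A_i(0)|)\le2\Gamma .
\]
It follows that $\E|e^{\ii\mathbf e\cdot(X'-X)}-u|\le C\sqrt\Gamma$ for $X\sim\pi$. By~\eqref{eq:near}, $\TV(\pi P^t,\pi)\le2t\delta$, so for $X\sim\pi P^t$ the same expectation is at most $C\sqrt\Gamma+4t\delta$.

Start the chain from the probability measure $\mu=(1+\sin x_1)\pi\le2\pi$. Since $\mu P^t\le2\pi P^t$, telescoping gives
\[
\big|\widehat{\mu P^T}(\mathbf e)-u^T\hat\mu(\mathbf e)\big|\le CT\sqrt\Gamma+4T^2\delta .
\]
The number $\hat\pi(\mathbf e)$ is real, and $\hat\mu(\mathbf e)=\hat\pi(\mathbf e)+\ii\int\sin^2x_1\,d\pi$. So $|\hat\mu(\mathbf e)|\ge|\hat\pi(\mathbf e)|+c$. On the other hand, the hypothesis gives $|\widehat{\mu P^T}(\mathbf e)|\le|\hat\pi(\mathbf e)|+2\delta$. Therefore
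\[
c\le2\delta+CT\sqrt\Gamma+4T^2\delta .
\]
For small $\delta_0$ this forces $T\ge c\min(\Gamma^{-1/2},\delta^{-1/2})$, and~\eqref{eq:Gamma} completes the proof.
\end{proof}

\end{document}
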